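# A Short Proof of the Concentration Bound for TD(0) with Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Dalal, Szörényi, Thoppe and Mannor bounded the time after which linear TD(0), run with stepsize $1/(n+1)$ and no projection, stays within $\epsilon$ of its limit with high probability. We give a one-page proof of their theorem. Once a deterministic, decaying offset is added to the squared error, its relative increments are bounded on every sample path. One application of the scalar Azuma–Hoeffding inequality then controls the whole trajectory. The proof uses no limiting ODE, good events, stopping times or union bounds. It also improves the dependence on the accuracy from $\epsilon^{-1-1/\lambda}$ to $\epsilon^{-1/\lambda}$, where $\lambda$ is any positive number below the real parts of the eigenvalues of the driving matrix.

## 1 Introduction

TD(0) estimates the value function of a policy from sampled transitions (Sutton 1988). With linear function approximation, it is a Stochastic Approximation (SA) scheme whose noise grows with the iterate. This makes high-probability analysis look circular. A martingale inequality needs a bound on the noise, the noise is bounded only if the iterates are, and bounding the iterates is the goal.

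Dalal et al. (2018) overcame this for the unmodified algorithm. Their main result is a concentration bound that holds simultaneously for all sufficiently late iterates. We show that the circularity disappears when the error is followed on a logarithmic scale.

### 1.1 Existing Literature

The original proof goes through eight lemmas and two corollaries. It compares the interpolated iterates with an ODE by variation of parameters, and splits the failure event according to the first exit from a ball. It then truncates the noise, applies Azuma–Hoeffding to each matrix entry at each time, and sums the resulting tails over two phases.

Later works handle the circularity in several ways.

- Chen, Maguluri and Zubeldia (2023) start from a worst-case bound and improve it repeatedly, using an exponential supermartingale in each round.
- Agrawal, Maguluri and Zubeldia (2026) analyze a projected copy of the algorithm and show that the projection is unlikely to act.
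- Pham, Rinaldo and Sarkar (2025) stitch together maximal inequalities on short intervals.
- Chandak and Borkar (2026) treat TD(0) with Markov samples by an induction over bad events.

The work closest to ours in aim is the elementary analysis of Chandak (2026). It introduces averaged noise, auxiliary iterates and three families of good events. It then uses a first-failure decomposition, truncation, and union bounds over coordinates and times.

These later results cover settings that we do not, such as arbitrary norms or Markov noise. However, their $\tilde O(n^{-1/2})$ rates for harmonic stepsizes require a stepsize constant chosen according to the problem. Here that constant is fixed at one.

### 1.2 Our Contributions

We prove the concentration bound of Dalal et al. under their assumptions, for their whole range of $\lambda$, and with a better rate. The only concentration result we import is the Azuma–Hoeffding inequality.

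Several ingredients are borrowed. Crossing the first $O(\ln(1/\delta))$ steps with a worst-case estimate is the idea of Dalal et al. The change of norm is Lyapunov's classical construction. Absorbing additive errors in an offset is familiar from Robbins and Siegmund (1971). Applying an exponential martingale inequality to $\ln(1+\|x\|^2)$ is a standard way to bound the growth of stochastic differential equations (Mao 2007, Chapter 2).

Our contribution is to combine the logarithm with an offset that decays at the same rate as the noiseless squared error. This yields stability and the convergence rate in a single step. We have not seen this argument in the SA literature.

For completeness, we also derive the expectation bound of Dalal et al., with our own constants. That argument is classical, in the style of Chung (1954).

## 2 Problem Setup

Fix a policy in a Markov decision process with discount factor $\gamma\in(0,1)$. A transition from the stationary distribution yields a reward $r$ and the feature vectors $\phi,\phi'\in\mathbb R^d$ of the current and next states. Given iid copies $(\phi_n,\phi_n',r_n)$ and a fixed starting point $\theta_0$, TD(0) computes
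$$
\theta_{n+1}=\theta_n+\alpha_n g_n,\qquad g_n:=\big[r_n+(\gamma\phi_n'-\phi_n)^\top\theta_n\big]\phi_n .
$$

Let $A=\mathbb E[\phi(\phi-\gamma\phi')^\top]$ and $b=\mathbb E[r\phi]$. As in Dalal et al., $A$ is positive definite, though not necessarily symmetric, and $\theta^*:=A^{-1}b$.

Write $x_n:=\theta_n-\theta^*$, and let $\mathcal F_n$ be generated by the samples of index less than $n$. Then
$$
x_{n+1}=x_n+\alpha_n g_n,\qquad \mathbb E[g_n\mid\mathcal F_n]=-Ax_n. \tag{1}
$$
The noise is $M_{n+1}:=g_n+Ax_n$. The Euclidean norm and its operator norm are both written $\|\cdot\|$.

## 3 Main Results

The expectation bound needs only a second-moment condition.

**$\mathcal A_1$.** There is $K_s>0$ with $\mathbb E[\|M_{n+1}\|^2\mid\mathcal F_n]\le K_s(1+\|x_n\|^2)$ for all $n$.

**Theorem 3.1 (Rate in Expectation).** *Assume $\mathcal A_1$. Let $\alpha_n=(n+1)^{-\sigma}$ with $\sigma\in(0,1)$, and let $0<\mu<\lambda_{\min}(A+A^\top)$. With $K_1,K_2$ as in (4), for all $n\ge1$,*
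$$
\mathbb E\|\theta_n-\theta^*\|^2\le K_1e^{-\mu n^{1-\sigma}}+K_2\,n^{-\sigma}.
$$

The concentration bound, which is our main subject, needs bounded samples.

**$\mathcal A_2$.** Every feature vector has norm at most $1/2$, and every reward has absolute value at most $1$.

**Theorem 3.2 (Concentration).** *Assume $\mathcal A_2$. Let $\alpha_n=1/(n+1)$ and $0<\lambda<\min_i\operatorname{Re}\lambda_i(A)$. There is a constant $C$, depending only on $A,b,\theta_0,\lambda$, with the following property. For every $\delta\in(0,1)$, writing $L:=\ln(e/\delta)$,*
$$
\Pr\Big\{\|\theta_n-\theta^*\|\le \frac{C\,L^{\lambda+1/2}}{(n+1)^{\lambda}}\quad\forall n\ge0\Big\}\ge1-\delta. \tag{2}
$$
*Consequently, for every $\epsilon>0$,*
$$
\Pr\{\|\theta_n-\theta^*\|\le\epsilon\quad\forall n\ge N(\epsilon,\delta)\}\ge1-\delta,
$$
*where*
$$
N(\epsilon,\delta):=\Big\lfloor\big(CL^{\lambda+1/2}/\epsilon\big)^{1/\lambda}\Big\rfloor\le (CL/\epsilon)^{1+1/\lambda}. \tag{3}
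$$

**Remark 3.3 (Comparison to Dalal et al.).** Their Theorem 3.5 gives the last probability bound with
$$
N(\epsilon,\delta)=\tilde O\Big(\max\Big\{\big[\tfrac1\epsilon\big]^{1+\frac1\lambda}\big[\ln\tfrac1\delta\big]^{1+\frac1\lambda},\ \big[\tfrac1\epsilon\big]^{2}\big[\ln\tfrac1\delta\big]^{3}\Big\}\Big).
$$
The right side of (3) has the order of the first term of this maximum, so Theorem 3.2 implies their theorem. Likewise, (2) improves their fixed-time rate $n^{-\min\{1/2,\,\lambda/(\lambda+1)\}}$ to $n^{-\lambda}$.

**Remark 3.4 (Sharpness of the exponent).** Take a single state with $d=1$, $\phi=\phi'=1/2$ and $r=0$. Then $A=(1-\gamma)/4$, $\theta^*=0$ and $\theta_n=\theta_0\prod_{k=1}^n(1-A/k)$. For $\theta_0\neq0$ this has exact order $n^{-A}$. Hence (2) cannot hold in general with an exponent above $\min_i\operatorname{Re}\lambda_i(A)$.

## 4 Proof of Theorem 3.1

Nothing in this section is needed for Theorem 3.2. Put
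$$
w_n=\mathbb E\|x_n\|^2,\qquad a=\lambda_{\min}(A+A^\top),\qquad q=\|A\|^2+K_s,\qquad t_n=\sum_{k<n}\alpha_k.
$$
Square $x_{n+1}=(I-\alpha_nA)x_n+\alpha_nM_{n+1}$ and take expectations. The cross term vanishes, so
$$
w_{n+1}\le(1-a\alpha_n+q\alpha_n^2)\,w_n+K_s\alpha_n^2 .
$$
Choose $j$ so that all $n\ge j$ satisfy $q\alpha_n\le a-\mu$ and $2\sigma/(n+1)\le\mu\alpha_n\le1$. Set
$$
K_1=(1+w_0)\,e^{(\mu+q)t_j},\qquad K_2=2K_s/\mu. \tag{4}
$$

We claim that $w_n\le K_1e^{-\mu t_n}+K_2\alpha_n$ for all $n$. For $n\le j$, this follows from $1+w_{n+1}\le e^{q\alpha_n}(1+w_n)$. For $n\ge j$, we have
$$
w_{n+1}\le(1-\mu\alpha_n)w_n+K_s\alpha_n^2,\qquad \alpha_n-\alpha_{n+1}\le\frac{\sigma\alpha_n}{n+1}\le\frac{\mu\alpha_n^2}{2}.
$$
Together these give
$$
w_{n+1}-K_2\alpha_{n+1}\le(1-\mu\alpha_n)(w_n-K_2\alpha_n),
$$
and the claim follows by induction. The theorem follows because $t_n\ge n^{1-\sigma}$ and $\alpha_n\le n^{-\sigma}$. ∎

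## 5 Proof of Theorem 3.2

### 5.1 Outline of Approach

Part I bounds the error deterministically up to a time $m$ of order $L$. Part II follows the quantity
$$
W_n=\text{squared error}+\text{constant}\cdot(m/n)^{2\lambda}
$$
from time $m$ onward. The first term dominates the multiplicative part of the noise, and the second controls its additive part. As a result, the noise in $W_{n+1}/W_n$ has deterministic bounds, whose squares sum to $O(1/m)$. Except with probability $e^{-\Omega(m)}$, all the noise after time $m$ therefore costs only a constant factor.

### 5.2 Preliminaries

Let $C_*:=1+\|\theta^*\|$. Under $\mathcal A_2$ we have $\|g_n\|\le\frac12(1+\|\theta_n\|)$. Hence
$$
\|g_n\|\le K\,(C_*+\|x_n\|) \tag{5}
$$
with $K=1/2$. We keep the letter $K$ for use in Remark 5.3.

The same assumption gives $\|A\|\le(1+\gamma)/4$. Therefore **every $\lambda$ allowed in Theorem 3.2 satisfies $\lambda<1/2$.**

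We use the maximal Azuma–Hoeffding inequality (Hoeffding 1963; Azuma 1967) in the following form. For $k\ge m$, let $D_k$ be $\mathcal F_{k+1}$-measurable, with $\mathbb E[D_k\mid\mathcal F_k]=0$ and $|D_k|\le u_k$ for constants $u_k>0$. Then
$$
\Pr\Big\{\exists n\ge m:\ \sum_{k=m}^{n}D_k>1\Big\}\le\exp\Big(-\frac1{2\sum_{k\ge m}u_k^2}\Big). \tag{6}
$$

**Lemma 5.1 (Adapted Norm).** *There are an inner product $\langle\cdot,\cdot\rangle$ on $\mathbb R^d$, with norm $|\cdot|$, and a constant $\kappa\ge1$ such that, for all $x$,*
$$
|x|\le\|x\|\le\kappa|x|,\qquad\langle x,Ax\rangle\ge\lambda|x|^2. \tag{7}
$$

*Proof.* The eigenvalues of $B=A-\lambda I$ have positive real parts. So $P=\int_0^\infty e^{-tB^\top}e^{-tB}\,dt$ converges and is symmetric positive definite. Integrating the derivative of the integrand gives $B^\top P+PB=I$, whence $x^\top PBx\ge0$. Take $\langle x,y\rangle=x^\top Py/\lambda_{\max}(P)$ and $\kappa^2=\lambda_{\max}(P)/\lambda_{\min}(P)$. ∎

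### 5.3 Part I – The First Iterates

By (1) and (5),
$$
C_*+\|x_{n+1}\|\le e^{K\alpha_n}(C_*+\|x_n\|).
$$
Let $R:=C_*+\|x_0\|$. Since $\sum_{k<n}\alpha_k\le1+\ln(n+1)$, every sample path satisfies
$$
C_*+\|x_n\|\le e^KR\,(n+1)^K\qquad\forall n\ge0. \tag{8}
$$

### 5.4 Part II – All Later Iterates

**Theorem 5.2 (Technical Result: All-Time Bound).** *Let $\alpha_n=1/(n+1)$. Suppose that (1), (5) and (7) hold, with $K>0$ and $0<\lambda<1/2$. Put*
$$
m:=\Big\lceil\frac{128K^2\kappa^2L}{1-2\lambda}\Big\rceil .
$$
*Then, with probability at least $1-\delta$,*
$$
\|x_n\|\le e^{1+K}\kappa R\,(m+1)^K\Big(\frac{m+1}{n+1}\Big)^{\lambda}\qquad\forall n\ge0. \tag{9}
$$

*Proof.* For $n<m$, (9) follows from (8). For $n\ge m$, define
$$
W_n:=|x_n|^2+C_*^2\,(m/n)^{2\lambda},\qquad c_n:=2K\kappa\,\alpha_n\,(n/m)^{\lambda}.
$$
Both $C_*$ and $\|x_n\|$ are at most $\kappa(n/m)^\lambda\sqrt{W_n}$. So (5) gives, on every sample path,
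$$
\alpha_n|g_n|\le c_n\sqrt{W_n}. \tag{10}
$$
By Cauchy–Schwarz, $2\alpha_n\langle x_n,g_n\rangle/W_n$ lies in $[-2c_n,2c_n]$. Subtracting its conditional mean given $\mathcal F_n$ leaves the martingale difference
$$
D_n:=\frac{2\alpha_n\langle x_n,\,g_n+Ax_n\rangle}{W_n},\qquad |D_n|\le4c_n .
$$

Expand the square in (1), and use (7) and (10):
$$
\begin{aligned}
|x_{n+1}|^2&=|x_n|^2-2\alpha_n\langle x_n,Ax_n\rangle+D_nW_n+\alpha_n^2|g_n|^2\\
&\le(1-2\lambda\alpha_n)\,|x_n|^2+(D_n+c_n^2)\,W_n .
\end{aligned}
$$
In the same step, the second term of $W_n$ is multiplied by $(1-\alpha_n)^{2\lambda}$. This factor is at most $1-2\lambda\alpha_n$ by concavity, since $2\lambda<1$. Adding the two terms gives
$$
W_{n+1}\le(1-2\lambda\alpha_n+D_n+c_n^2)\,W_n\le e^{-2\lambda\alpha_n+D_n+c_n^2}\,W_n. \tag{11}
$$

By the choice of $m$,
$$
\sum_{n\ge m}c_n^2\le\frac{4K^2\kappa^2}{m^{2\lambda}}\int_m^\infty t^{2\lambda-2}\,dt=\frac{4K^2\kappa^2}{(1-2\lambda)\,m}\le\frac1{32L}\le1 .
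$$
Apply (6) with $u_k=4c_k$. With probability at least $1-e^{-L}\ge1-\delta$, every partial sum of $D_m,D_{m+1},\dots$ is at most $1$.

On this event, iterate (11) and use $\sum_{k=m}^{n-1}\alpha_k\ge\ln\frac{n+1}{m+1}$ to get
$$
W_n\le e^2\Big(\frac{m+1}{n+1}\Big)^{2\lambda}W_m\qquad\forall n\ge m .
$$
Finally, $\|x_n\|\le\kappa\sqrt{W_n}$, while (8) gives $\sqrt{W_m}\le C_*+\|x_m\|\le e^KR(m+1)^K$. This proves (9). ∎

*Proof of Theorem 3.2.* Apply Theorem 5.2 with $K=1/2$. We have $m+1\le34\kappa^2L/(1-2\lambda)$ and $\lambda+1/2<1$. So (9) gives (2) with
$$
C=\frac{34\,e^{3/2}\kappa^3R}{1-2\lambda}.
$$
If $n\ge N(\epsilon,\delta)$, then $n+1>(CL^{\lambda+1/2}/\epsilon)^{1/\lambda}$, so the bound in (2) is less than $\epsilon$.

For the inequality in (3), put $y=CL/\epsilon$. Then $N(\epsilon,\delta)\le\lfloor y^{1/\lambda}\rfloor$, which is zero if $y<1$ and at most $y^{1+1/\lambda}$ otherwise. ∎

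**Remark 5.3 (Larger features and eigenvalues).** Dalal et al. also analyze $\lambda\ge1/2$, which is where their term $\epsilon^{-2}\ln^3(1/\delta)$ comes from. This case cannot occur under $\mathcal A_2$. It can occur for larger features, and Theorem 5.2 covers it as well.

If $\|\phi\|,\|\phi'\|\le F$ and $|r|\le r_{\max}$, then (5) holds with $K=\max\{Fr_{\max},2F^2\}$. Suppose that (7) holds with some $\lambda\ge1/2$. For $\epsilon\le1$, put
$$
\ell=\ln(e+L/\epsilon),\qquad\lambda'=\frac1{2+1/\ell}.
$$
Then (7) holds for $\lambda'$ with the same $\kappa$. Since $1-2\lambda'=1/(2\ell+1)$, Theorem 5.2 applies to $\lambda'$ with $m=O(\ell L)$. By (9), with probability at least $1-\delta$ the error stays below $\epsilon$ from time
$$
(m+1)\Big[\frac{e^{1+K}\kappa R\,(m+1)^K}{\epsilon}\Big]^{2+1/\ell}=O\big(\epsilon^{-2}(\ell L)^{1+2K}\big)
$$
onward. The extra power $1/\ell$ costs only a constant, because $1/\epsilon$, $L$ and $\ell$ are all at most $e^\ell$. When $K\le1$, the growth in (8) is at most linear, as in their analysis, and this time is $\tilde O(\epsilon^{-2}\ln^3(1/\delta))$.

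## 6 Discussion

The original analysis first waits about $1/\epsilon$ steps for the discretization error to become small. It then restarts the ODE and lets it contract, which multiplies the time by about $\epsilon^{-1/\lambda}$. Inequality (11) counts the contraction from time $m$ onward, which explains the saved factor of $1/\epsilon$.

Linearity entered Theorem 5.2 only through the inequality $\langle x_n,\mathbb E[g_n\mid\mathcal F_n]\rangle\le-\lambda|x_n|^2$. The same proof therefore applies to nonlinear SA schemes that satisfy this drift condition and (5). Under Markov sampling the drift condition need not hold at each step, and we leave that case open.
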